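# Average Reward Is Exponentially Harder than Discounting: Offline RL with Only Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

In discounted offline RL, Bellman completeness is unnecessary when the data distribution dominates every transition up to a factor $C$: a function class containing the optimal value function is enough for polynomial sample complexity. We prove that this fails for average reward, and we determine what replaces it. If every policy mixes in $\tau$ steps, the minimax sample complexity is $\binom{C+\tau}{\tau}^{\Theta(1)}\epsilon^{-2}$ for IID transitions. For a single trajectory it is $C^{\Theta(\sqrt\tau)}\epsilon^{-2}$ when $C\ge\tau^3$. For weakly communicating MDPs, no number of IID transitions suffices, even with two candidate functions and constant coverage, span and accuracy. A single trajectory does suffice, at a rate polynomial in $1/\epsilon$ whose degree must grow with $C$. One algorithm gives all the upper bounds, and one family of MDPs gives all the lower bounds.

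## 1 Introduction

Much of average-reward RL theory supports a simple principle: the problem is as easy as the discounted one, with the mixing time or bias span in place of the effective horizon. In tabular MDPs, reduction to discounting is minimax optimal [5, 6, 7]. With general function approximation, Lee and Ryu [1] carried the offline theory of Fitted Q-Iteration over to weakly communicating MDPs.

Their guarantees of $\epsilon$-optimality require Bellman completeness, meaning that the function classes are closed under the Bellman operator. This is far stronger than *realizability*, which asks only that the class contain the optimal value function. In discounted problems, realizability is insufficient under weak coverage [3]. Under the stronger of the two coverage conditions in [1], however, Xie and Jiang [2] showed that it is sufficient. Does average-reward RL also inherit this result?

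**Contribution.** It does not, even when all policies mix quickly. We prove upper and lower bounds for both data models of [1], with and without mixing. To our knowledge, these give the first superpolynomial gap between the two criteria for uniformly mixing MDPs. They also give the first offline average-reward guarantees that need only one realizable function.

| | Problem | Function class | IID samples | Single trajectory |
|---|---|---|---|---|
| Lee and Ryu [1] | weakly communicating | complete | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-8})$ |
| Xie and Jiang [2] | discounted | realizable | $\tilde O(C^2(1-\gamma)^{-8}\epsilon^{-4})$ | |
| This work | mixing time $\tau$ | realizable | $\binom{C+\tau}{\tau}^{\Theta(1)}\epsilon^{-2}$ | $C^{\Theta(\sqrt\tau)}\epsilon^{-2}$ |
| This work | weakly communicating | realizable | $\infty$ | $\epsilon^{-\Theta(C)}$ |

*Table 1: Sample complexities, omitting logarithms. Theorems 4 and 5 give the parameter ranges of the lower bounds. The last entry describes $\epsilon\to0$ for learners that return a greedy policy of the class, as in [1, 2]. For unrestricted learners, its exponent lies between $\Omega(\sqrt C)$ and $O(C)$.*

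### 1.1 Preliminaries and notations

**Average-reward MDP.** The MDP $(\mathcal S,\mathcal A,P,r)$ is finite, with $|r|\le1$. We write $x=(s,a)$. Policies are stationary and may be randomized. For a policy $\pi$, let $\mathcal P^\pi$ be the transition matrix on state-action pairs, $P^\pi_j(x,\cdot)$ the law of $s_j$ given $x_0=x$, and $g^\pi(x)$ the average reward.

For a function $f$ on pairs, let $V_f(s)=\max_af(s,a)$, $Tf=r+PV_f$ and $\mathrm{sp}(f)=\max f-\min f$. Let $\pi_f$ be its greedy policy under a fixed tie-breaking rule. We write $\rho(h)=\mathbb E_\rho[h]$.

**Assumption 1 (Bellman optimality equation).** There are $Q^\star$ and a scalar $g^\star$ with $TQ^\star=Q^\star+g^\star$.

This holds in every weakly communicating MDP [12]. Put $V^\star=V_{Q^\star}$, $\pi_\star=\pi_{Q^\star}$ and $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)\ge0$. Let $d$ be the Cesàro limit of the chain $\mathcal P^\pi$ started at $x$. It is stationary, so averaging the Bellman equation under $d$ gives
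$$g^\star-g^\pi(x)=d(\mathrm{gap}).\tag{1}$$
A policy is *$\epsilon$-optimal* if $\|g^\star-g^\pi\|_\infty\le\epsilon$. Throughout, $\epsilon\le1$ and $\delta\le1/2$.

### 1.2 Conditions of prior works

**Assumption 2 (uniform stochastic transition).** For some $C\ge2$, the data distribution $\mu$ satisfies $P(s'\mid x)\le C\mu(s',a')$ for all $x,s',a'$.

This is Assumption 5 of [1], and it is also called pushforward concentrability [2, 11]. It implies that the law of $x_t$, for $t\ge1$, is at most $C\mu$ under any policy. The same is therefore true of every stationary distribution.

A policy has *mixing time at most $t$* if all rows of $(\mathcal P^\pi)^t$ are within total variation $1/4$ of one stationary distribution.

**Assumption 3 (uniform mixing [9]).** Every policy has mixing time at most $\tau$.

Define
$$\Lambda(C,\tau)=(1+C/\tau)^\tau(1+\tau/C)^C\ \ge\ \max\{C,\tau\}.$$
For integer $C$, this is within a factor $C+\tau+1$ of $\binom{C+\tau}{\tau}$.

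## 2 Interval Tournament

A *segment* of length $m$ is a path $(x_0,\dots,x_{m-1},s_m)$ with $x_0\sim\mu$ and later actions drawn from a behavior policy $\pi_b$. When $m=1$, a segment is one transition and $\pi_b$ plays no role. For a deterministic $\pi$ and $1\le j\le m$, put
$$Z^\pi_j[f,g]=\prod_{t=1}^{j-1}\frac{\mathbf 1\{a_t=\pi(s_t)\}}{\pi_b(a_t\mid s_t)}\cdot\Big(f(x_0)+jg-\sum_{t<j}r(x_t)-V_f(s_j)\Big).$$

> **Algorithm 1: Interval Tournament**
>
> **Input:** $n$ segments of length $m$, with empirical mean $\hat{\mathbb E}$, and a class $\mathcal F$.
>
> 1. For $f,f'\in\mathcal F$ and an interval $I\subseteq\mathbb R$, let $w=\mathbf 1\{(f-f')(x_0)\in I\}$. Set
> $$\hat{\mathcal E}(f,g)=\max_{f',\,I,\,j\le m}\ \max\Big\{\hat{\mathbb E}\big[wZ_j^{\pi_f}[f,g]\big],\ -\hat{\mathbb E}\big[wZ_j^{\pi_{f'}}[f,g]\big]\Big\}.$$
> 2. Let $(\hat f,\hat g)$ minimize $\hat{\mathcal E}$ over $\mathcal F\times[-1,1]$.
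>
> **Output:** $\pi_{\hat f}$ and $\hat g$.

### 2.1 The comparison mechanism and mixing

As in the tournament of [2], a wrong candidate is exposed by comparison with $f'=Q^\star$. Such a comparison sees Bellman residuals only after they are averaged over states with similar candidate values. In effect, it sees an MDP in which these states are merged.

Merging states preserves a discount factor, but it can increase a mixing time exponentially. Section 3 bounds the resulting loss. Section 5 shows that no other algorithm avoids it.

### 2.2 Assumption on the function space $\mathcal F$

**Assumption 4 (realizability).** $\mathcal F$ is finite, $Q^\star\in\mathcal F$, and $\mathrm{sp}(f)\le H$ for all $f\in\mathcal F$, where $H\ge1$.

Under Assumption 3, one may take $H\le4\tau$ by discarding candidates of larger span. Indeed, $Q^\star=\sum_{t<\tau}(\mathcal P^{\pi_\star})^t(r-g^\star)+(\mathcal P^{\pi_\star})^\tau Q^\star$, and $(\mathcal P^{\pi_\star})^\tau$ shrinks spans by a factor of at least two.

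## 3 Approximate Interval Tournament

Define the expected residual
$$R^\pi_j[f,g](x)=f(x)+jg-\mathbb E_\pi\Big[\sum_{t<j}r(x_t)+V_f(s_j)\,\Big|\,x_0=x\Big].$$
Let $\mathcal E$ be the score in Algorithm 1 with $\hat{\mathbb E}[wZ]$ replaced by $\mu(wR)$. The following deterministic bounds hold under Assumptions 1, 2 and 4, for any $(f,g)\in\mathcal F\times[-1,1]$ and $\eta>0$ with $\mathcal E(f,g)\le\eta$. Their proofs are in Appendix C.

**Proposition 1.** For every $j\le m$, we have $j|g-g^\star|\le C\eta$.

**Proposition 2.** If Assumption 3 also holds, then
$$\|g^\star-g^{\pi_f}\|_\infty\le1152\,m^2C^2\,\Lambda(C,\lceil\tau/m\rceil)^4\,\eta.$$

**Proposition 3.** Without any mixing assumption, for every $\alpha\in(0,1)$,
$$\|g^\star-g^{\pi_f}\|_\infty\le2CH\alpha+C^2\eta+4Ce^{C^3/2}\alpha^{-C}\big(m\eta+(H+2)C^{-m}\big).$$

For Proposition 2, we conjugate the transition matrix by a weight that measures how far $f-Q^\star$ lies below its top values. The tests bound the Frobenius norm of the conjugated matrix, while its spectral radius remains one. A resolvent inequality then limits how quickly the true chain can leave the top values. Mixing forces the top and bottom values to be close.

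For Proposition 3, the same inequality extrapolates from $m$ steps to a much longer horizon.

## 4 Sample complexity of Interval Tournament

The proofs for this section are in Appendix D.

**Lemma 1.** Let Assumptions 1 and 4 hold, and let the $n$ segments be independent. If $m>1$, suppose that $\pi_b\ge1/C$ at every possible next state. With probability at least $1-\delta$,
$$\mathcal E(\hat f,\hat g)\le\frac{2C^{m-1}(H+2m)}{\sqrt n}\Big(8+\sqrt{2\ln(4m|\mathcal F|^2/\delta)}\Big).$$

### 4.1 IID dataset

**Assumption 5 (IID dataset).** The transitions are independent, with $x\sim\mu$ and $s'\sim P(\cdot\mid x)$.

**Theorem 1.** Under Assumptions 1–5, Algorithm 1 with $m=1$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from
$$n=O\Big(\frac{C^4H^2\Lambda(C,\tau)^8\log(|\mathcal F|/\delta)}{\epsilon^2}\Big)$$
transitions. Even without Assumption 3, $O(C^2H^2\epsilon^{-2}\log(|\mathcal F|/\delta))$ transitions give $|\hat g-g^\star|\le\epsilon$ with the same probability.

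With $H\le4\tau$, the first bound is $\Lambda^{O(1)}\epsilon^{-2}\log(|\mathcal F|/\delta)$.

### 4.2 Single-trajectory dataset

**Assumption 6 (single-trajectory dataset).** The data are one stationary trajectory of a known policy $\pi_b$, which has stationary distribution $\mu$ and mixing time at most $t_b$.

We run Algorithm 1 on well-separated segments of the trajectory.

**Theorem 2.** Under Assumptions 1–4 and 6, Algorithm 1 with $m=\lceil\sqrt\tau\rceil$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from a trajectory of length
$$C^{O(\sqrt\tau)}\,\frac{H^2}{\epsilon^2}\,\log^2\frac{H|\mathcal F|}{\epsilon\delta}.$$

The next theorem covers weakly communicating MDPs.

**Theorem 3.** Under Assumptions 1, 2, 4 and 6, Algorithm 1 with a suitable $m=m(C,H,\epsilon)$ returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from a trajectory of length
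$$t_b\,e^{O(C^3)}\,(H/\epsilon)^{O(C)}\,\log^2(|\mathcal F|/\delta).$$

## 5 Lower bounds

A learner is given $\mathcal S$, $\mathcal A$, $r$, $\mathcal F$ and all numerical parameters. It is also given $\mu$ for IID data, or $\pi_b$ for trajectory data. It *succeeds* on a class of instances if, on each of them, it returns an $\epsilon$-optimal stationary policy with probability at least $2/3$.

In both theorems, the instances are unichain, satisfy Assumptions 1, 2 and 4, and have $|\mathcal F|=2$ and $H=4$. The number of states is unrestricted. The constants $c,c_0>0$ are absolute, and the proofs are in Appendix E.

**Theorem 4 (IID dataset).** Consider instances with two actions.

(a) Let $\min\{C,\tau\}\ge c_0$ and $\epsilon\le1/160$. A learner that succeeds under Assumption 3 needs at least $c\,\Lambda(C,\tau)^c/\epsilon^2$ transitions.

(b) Let $C=120$ and $\epsilon=1/160$. Without a bound on the mixing time, no learner succeeds with any fixed number of transitions.

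**Theorem 5 (single-trajectory dataset).** Consider instances with three actions and $t_b\le4$.

(a) Let $\tau\ge c_0$, $C\ge\tau^3$ and $\epsilon\le1/(8\tau)$. A learner that succeeds under Assumption 3 needs length at least $C^{c\sqrt\tau}/\epsilon^2$.

(b) Let $C\ge c_0$ and $\epsilon\le C^{-3}$. A learner that succeeds without Assumption 3 needs length at least $\epsilon^{-c\sqrt C}$. If it always returns some $\pi_f$ with $f\in\mathcal F$, it needs length at least $\epsilon^{-cC}$.

For example, $C=\tau$ forces $2^{\Omega(\tau)}$ IID transitions at constant accuracy. By Theorem 1, the optimal average reward can still be estimated from polynomially many.

The hard instances satisfy the coverage assumption of [2] with coefficient at most $C$. They have only polynomially many states in $n$ and $C$, so allowing a factor $\mathrm{polylog}|\mathcal S|$ does not restore a polynomial bound.

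## 6 Conclusion

Under the same coverage, realizability of the optimal value function gives polynomial sample complexity for discounted return but not for average reward. Thus some assumption beyond realizability, such as the completeness used in [1], is necessary for a polynomial average-reward guarantee. This remains true under coverage strong enough to make it unnecessary with discounting.

Several gaps remain. The exponents match only up to constants. The bound $C^{\Theta(\sqrt\tau)}$ is shown to be tight only for $C\ge\tau^3$. In Theorem 5(b), the exponent for unrestricted learners lies between $\sqrt C$ and $C$. Finally, Algorithm 1 enumerates $\mathcal F$, and its trajectory version needs to know $\pi_b$.

## Appendix A. Prior works

**Average-reward offline RL.** Besides [1], there are primal-dual methods under mixing or linearity [9, 10], which use structure beyond a realizable $Q^\star$. Zurek, Zamir and Chen [8] treat tabular weakly communicating MDPs and show that transient states must be covered. Our obstruction is different, since our data cover every state.

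**Tournaments.** Pairwise comparison of value functions comes from [2]. Residuals are tested against general weight functions in [14], and against pairwise differences in [13]. These works concern discounted problems. The extrapolation behind Proposition 3 is an analogue of the Cayley–Hamilton argument of [15]. Their kernels have low rank, whereas ours have only a bounded Frobenius norm.

**Lower bounds.** We use the idea from [3] of hiding a random subset inside a large block of states. Geometric error amplification appears in [16]. Jia et al. [4] identified the merged MDP as the source of hardness in finite-horizon evaluation, and stretched instances to defeat trajectory data. Corridors that the behavior policy rarely completes appear in [17].

Discounted instances cannot give a superpolynomial lower bound under the coverage of [2], by the theorem proved there. Our construction instead uses cycles that the true chain leaves quickly and the merged chain does not.

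## Appendix B. Preliminaries

The first fact is a form of Carleman's inequality [18]. We include its short proof.

**Fact 1.** Let $A$ be a real square matrix with $\|A\|_F^2\le c$, and let $D(z)=\det(I-zA)e^{z\operatorname{tr}A}$.

(i) For complex $z$, we have $|D(z)|\le e^{c|z|^2/2}$. If $I-zA$ is invertible, then $|D(z)|\,\|(I-zA)^{-1}\|_2\le e^{(1+c|z|^2)/2}$.

(ii) If $A$ has spectral radius at most one and $0<z<1$, then $|D(z)|\ge(1-z)^c$ and $\|(I-zA)^{-1}\|_2\le\sqrt e\,(1-z)^{-c}$.

*Proof.* Let $\sigma_i$ be the singular values of $I-zA$. Expanding $\|I-zA\|_F^2$ gives
$$|D(z)|^2=e^{|z|^2\|A\|_F^2}\prod_i\sigma_i^2e^{1-\sigma_i^2}.$$
Every factor in the product is at most one. After division by $\sigma_{\min}^2$, the corresponding factor is at most $e$. This proves (i).

For (ii), Schur's inequality for the eigenvalues $\lambda_i$ gives $|\operatorname{tr}A^k|\le\sum_i|\lambda_i|^2\le c$ for $k\ge2$. Hence
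$$\ln|D(z)|=-\sum_{k\ge2}\frac{z^k\operatorname{tr}A^k}{k}\ge cz+c\ln(1-z).$$
Combine this with (i). ∎

**Fact 2 (Doeblin).** Suppose that under $\pi$, from every initial pair, $s_{t_0}$ equals a fixed state $s_\circ$ with probability at least $p$. Then the stationary distribution $d$ is unique, $d(s_\circ)\ge p$, and after $kt_0$ steps the chain is within total variation $(1-p)^k$ of $d$.

## Appendix C. Omitted proofs in Section 3

Write $\pi=\pi_f$, $\Delta=f-Q^\star$, $u=V_f-V^\star$ and $\kappa=g-g^\star$. Greediness gives
$$\Delta(s,\pi_\star(s))\le u(s)\le\Delta(s,\pi(s)).\tag{2}$$
For any policy $\pi'$,
$$R_j^{\pi'}[f,g]-R_j^{\pi'}[Q^\star,g^\star]=\Delta+j\kappa-P_j^{\pi'}u.$$
Moreover $R_j^{\pi'}[Q^\star,g^\star]\ge0$, with equality for $\pi'=\pi_\star$.

A monotone function $w:\mathbb R\to[0,M]$ equals $\int_0^M\mathbf 1\{w>t\}\,dt$, and each set $\{w>t\}$ is an interval. The tests with $f'=Q^\star$ therefore give, for $j\le m$,
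$$\mu\big(w(\Delta)(\Delta+j\kappa-P^\pi_ju)\big)\le M\eta,\qquad \mu\big(w(\Delta)(\Delta+j\kappa-P^{\pi_\star}_ju)\big)\ge-M\eta.\tag{3}$$
Relations (2) and (3) are unchanged if we negate $\Delta,u,\kappa$ and exchange $\pi$ with $\pi_\star$. We call this the *mirror symmetry*.

Call a probability distribution $\rho$ *covered* if $\rho\le C\mu$. Let $q_+$ and $q_-$ be the maximum and minimum of $\rho(\Delta)$ over covered $\rho$. By filling the largest values of $\Delta$ first, we obtain a maximizer $\rho_+=w_+(\Delta)\mu$ with $w_+:\mathbb R\to[0,C]$ nondecreasing. Let $\rho_-$ be its mirror image. By (2) and Assumption 2,
$$P^\pi_ju\le q_+\quad\text{pointwise}.\tag{4}$$

Every transition lands in the support of $\mu$, so we restrict all matrices to that support.

### C.1 Proof of Proposition 1

Apply (3) with $w_+$ and use (4). This gives $q_++j\kappa-q_+\le C\eta$. The mirror symmetry gives $-j\kappa\le C\eta$. ∎

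### C.2 Proof of Proposition 2

**Step 1: reduction to $\Gamma=q_+-q_-$.** Since $f(s,\pi(s))\ge f(s,\pi_\star(s))$,
$$\mathrm{gap}(s,\pi(s))\le\Delta(s,\pi(s))-\Delta(s,\pi_\star(s)).$$
A stationary state distribution, paired with any policy, is covered. So (1) gives $\|g^\star-g^\pi\|_\infty\le\Gamma$. Assume $\Gamma>0$.

**Step 2: $\Delta$ barely exceeds $q_+$.** We have $\mu(\Delta>q_+)<1/C$. Otherwise, conditioning $\mu$ on this event would give a covered distribution with mean above $q_+$.

Apply (3) with $j=1$ and $w=\mathbf 1_{(q_+,\infty)}$. By (4) and Proposition 1, $\mu((\Delta-q_+)_+)\le\eta+|\kappa|/C\le2\eta$. Hence
$$\rho\big((\Delta-q_+)_+\big)\le2C\eta\quad\text{for every covered }\rho.\tag{5}$$

**Step 3: a weighted inequality.** Put
$$\zeta=4C\eta,\qquad v=\zeta+(q_+-\Delta)_+,\qquad y=\zeta+(q_+-u)_+.$$
By (2), $v(s,\pi(s))\le y(s)$. By (2) and (5), $P_j^\pi(u-q_+)_+\le2C\eta$. With Proposition 1, this gives
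$$P^\pi_jy\le\zeta+q_+-P^\pi_ju+2C\eta\le v+(\Delta+j\kappa-P^\pi_ju)+3C\eta.$$
The weight $1/v$ is a nondecreasing function of $\Delta$, bounded by $1/\zeta$. So (3) yields
$$\mu\big(P^\pi_jy/v\big)\le1+\frac{\eta+3C\eta}{\zeta}\le2\qquad(j\le m).\tag{6}$$
Since $\rho_+(\Delta)=q_+$, we also have $\rho_+(v)=\zeta+\rho_+((\Delta-q_+)_+)\le6C\eta$.

**Step 4: conjugation.** Let $G=(\mathcal P^\pi)^m$, $W=\operatorname{diag}(\sqrt{\mu/v})$ and $A=WGW^{-1}$. The matrix $A$ is nonnegative and has spectral radius one. By Assumption 2 and (6),
$$\|A\|_F^2=\sum_{x,x'}\frac{\mu(x)}{v(x)}\,G(x,x')\,v(x')\,\frac{G(x,x')}{\mu(x')}\le C\,\mu(P_m^\pi y/v)\le2C.$$

Start from $x_0\sim\rho_+$ and follow $\pi$. For $i\ge0$ and $1\le j\le m$,
$$\mathbb E\sqrt{y(s_{im+j})}=(W^{-1}\rho_+)^\top A^i\,(WP^\pi_j\sqrt y).$$
Here $\|W^{-1}\rho_+\|_2^2\le C\rho_+(v)\le6C^2\eta$. Jensen's inequality and (6) give $\|WP^\pi_j\sqrt y\|_2^2\le2$.

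Let $k=\lceil\tau/m\rceil$, $z=k/(k+C)$ and $\Lambda=\Lambda(C,k)$. Entrywise, $\sum_{i<k}A^i\le z^{-k}(I-zA)^{-1}$. By Fact 1(ii), the right side has operator norm at most $\sqrt e\,z^{-k}(1-z)^{-2C}\le\sqrt e\,\Lambda^2$. Summing over $i<k$ and $j\le m$, and using $\sqrt{12e}<6$, we obtain
$$\sum_{t=1}^\tau\mathbb E\sqrt{y(s_t)}\le6mC\Lambda^2\sqrt\eta.\tag{7}$$

**Step 5: mixing.** Let $U=\{s:u(s)>(q_++q_-)/2\}$. Outside $U$ we have $y\ge\Gamma/2$. By (7) and Markov's inequality, the chain of Step 4 has $s_1,\dots,s_\tau\in U$ except with probability at most
$$p=6mC\Lambda^2\sqrt{2\eta/\Gamma}.$$
By the mirror symmetry, the chain started from $\rho_-$ and following $\pi_\star$ has $s_1,\dots,s_\tau\notin U$ except with probability at most $p$.

Now consider the policy that uses $\pi$ on $U$ and $\pi_\star$ elsewhere. Under it, $\Pr(s_\tau\in U)\ge1-p$ from $\rho_+$, and $\Pr(s_\tau\in U)\le p$ from $\rho_-$. By Assumption 3, these probabilities differ by at most $1/2$. Thus $p\ge1/4$, which is $\Gamma\le1152\,m^2C^2\Lambda^4\eta$. ∎

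### C.3 Proof of Proposition 3

Let $G=\mathcal P^\pi$ and $R=f+g-Tf$, so that $|R|\le H+2$. Put $a_t=\mu^\top G^tR$. Since $R_j^\pi[f,g]=\sum_{t<j}G^tR$, the tests with $f'=f$ and $I=\mathbb R$ give $|a_t|\le2\eta$ for $t<m$.

**Step 1: extrapolation.** Let $A=\operatorname{diag}(\sqrt\mu)\,G\operatorname{diag}(\sqrt\mu)^{-1}$. Assumption 2 gives $\|A\|_F^2\le C$. For $|z|<1$, set
$$\phi(z)=\sum_{t\ge0}a_tz^t=\sqrt\mu^{\,\top}(I-zA)^{-1}(\sqrt\mu\,R).$$
With $D$ as in Fact 1, the function $\psi=D\phi$ extends to an entire function by Cramer's rule. Fact 1(i) and Cauchy's estimate on $|z|=C$ bound the Taylor coefficients:
$$|D_t|\le e^{C^3/2}C^{-t},\qquad|\psi_t|\le2(H+2)e^{C^3/2}C^{-t}.$$
For $t<m$, the convolution $\psi_t=\sum_{i\le t}D_ia_{t-i}$ also gives $|\psi_t|\le4\eta e^{C^3/2}$.

Take $z=1-\alpha$. Sum the coefficients, using the last bound for $t<m$, and divide by $|D(z)|\ge\alpha^C$. This gives
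$$|\phi(1-\alpha)|\le4e^{C^3/2}\alpha^{-C}\big(m\eta+(H+2)C^{-m}\big).\tag{8}$$

**Step 2: policy error.** Since $u(s)=\Delta(s,\pi(s))-\mathrm{gap}(s,\pi(s))$,
$$R=(I-G)\Delta+\kappa+G\,\mathrm{gap}.$$
The matrix $\Pi=\alpha(I-(1-\alpha)G)^{-1}$ is stochastic and satisfies $\Pi(I-G)=\alpha(I-\Pi G)$. Hence $|\Pi(I-G)\Delta|\le\alpha\,\mathrm{sp}(\Delta)\le2H\alpha$.

Every stationary distribution $d$ of $G$ is covered, and $\mathrm{gap}\ge0$. Therefore
$$d(\mathrm{gap})=d^\top\Pi G\,\mathrm{gap}\le C\mu^\top\Pi G\,\mathrm{gap}\le C\big(\alpha|\phi(1-\alpha)|+|\kappa|+2H\alpha\big).$$
Apply (1), (8) and Proposition 1. ∎

## Appendix D. Omitted proofs in Section 4

### D.1 Proof of Lemma 1

We have $\mathbb E[Z_j^\pi\mid x_0]=R_j^\pi(x_0)$ and $|Z_j^\pi|\le M:=C^{m-1}(H+2m)$.

Fix $f$, $f'$, $j$, a policy in $\{\pi_f,\pi_{f'}\}$, and $g\in\{-1,1\}$. Sort the segments by $(f-f')(x_0)$. A Rademacher sum over an interval is then a difference of two partial sums. Symmetrization and Doob's $L^2$ inequality give
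$$\mathbb E\sup_I\big|(\hat{\mathbb E}-\mathbb E)[wZ]\big|\le8M/\sqrt n.$$

Apply McDiarmid's inequality and a union bound over the $4m|\mathcal F|^2$ choices. With probability at least $1-\delta$, every such supremum is at most half the stated bound. The same holds for all $g\in[-1,1]$, because $Z$ is affine in $g$. Hence $|\hat{\mathcal E}-\mathcal E|$ is at most half the bound everywhere. Since $\mathcal E(Q^\star,g^\star)=0$, the claim follows. ∎

### D.2 Proof of Theorem 1

Take $m=1$ in Lemma 1. Apply Proposition 2 for the first claim and Proposition 1 for the second. ∎

### D.3 Proofs of Theorems 2 and 3

Write $\mu(s,a)=\nu(s)\pi_b(a\mid s)$. Every possible next state has $\nu(s')>0$. Averaging Assumption 2 over $x\sim\mu$ gives $\nu(s')\le C\nu(s')\pi_b(a'\mid s')$. So $\pi_b\ge1/C$ at these states.

Extract $n$ segments separated by $t_b\lceil\log_2(2n/\delta)\rceil$ steps. After $\ell t_b$ steps, the behavior chain is within total variation $2^{-\ell}$ of $\mu$. The segments are therefore jointly within $\delta/2$ of independent ones, and we apply Lemma 1 with $\delta/2$. The trajectory has length $O(n(m+t_b\log(n/\delta)))$.

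For Theorem 2, we may take $t_b\le\tau$, and $k=\lceil\tau/m\rceil\le m$. Also $\Lambda(C,k)\le(e(1+C))^k=C^{O(\sqrt\tau)}$. By Proposition 2, it suffices to use $n=C^{O(\sqrt\tau)}H^2\epsilon^{-2}\log(|\mathcal F|/\delta)$ segments.

For Theorem 3, let $\alpha=\epsilon/(4CH)$ and $Y=e^{C^3}\alpha^{-C-2}$. Let $m$ be the least integer with $C^m\ge Y$. If $\eta\le1/(mY)$, the bound of Proposition 3 is at most
$$\frac\epsilon2+\frac{C^2}{Y}+4C(H+3)e^{-C^3/2}\alpha^2\le\epsilon.$$
Since $C^{m-1}\le Y$, Lemma 1 gives such an $\eta$ with $n=Y^{O(1)}\log(|\mathcal F|/\delta)$. ∎

## Appendix E. Omitted proofs in Section 5

### E.1 The ladder MDPs

Fix integers $L\ge2$, $J\ge1$, $K\ge5$, and a multiple $N$ of $K+1$. Fix reals $\beta,\xi\in(0,1]$, $\lambda\in(0,\frac12]$ and $\theta\in(0,\frac14]$. The MDP depends on an unknown sign $\omega\in\{\pm1\}$.

Let $\beta_1=1$ and $\beta_j=\beta$ for $j\ge2$. Define
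$$\theta_1=\theta,\qquad\theta_{j+1}=\frac{2\beta_j}{K-\beta_j}\,\theta_j,\qquad h_j=\theta_1+\dots+\theta_j,\qquad h_0=0.$$
Each ratio $\theta_{j+1}/\theta_j$ is at most $\min\{\frac12,3\beta_j/K\}$. Therefore
$$h_j\le\tfrac12,\qquad\beta\theta_L^2\le\theta^2(3\beta/K)^{L-1}.\tag{9}$$

**States.** The *cells* are a hub $o$ and the triples $(\sigma,j,i)$. Here $\sigma\in\{\pm1\}$ is a ladder, $1\le j\le L$ is a level, and $1\le i\le J$ is a position.

The hub has one copy. Every other cell has $N$ copies, of which an unknown set of $N/(K+1)$ are *real* and the rest are *decoys*. A state is a copy together with a bit $b\in\{\pm1\}$, and its reward is $b$. Let $s_\circ=(o,-1)$.

**Transitions.** The next copy is uniform among those of the stated cell and type. The next bit has mean zero unless another mean is stated. To *enter level $j$* means to move to a real copy of $(\sigma,j,1)$, or to the hub if $j=0$.

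- *Hub, action $\sigma\in\{\pm1\}$.* Enter level 1 of ladder $\sigma$ with probability $\lambda$, and otherwise stay. In both cases the bit has mean $-\lambda\theta$.
- *Ladder, action $\pm1$.* With probability $1-\xi$, keep the cell and type. Otherwise, if $i<J$, advance to position $i+1$ with the same type, and if $i=J$, *exit* as follows.
  - A real copy, or any copy at level $L$, enters level $j-1$ with probability $\beta_j$, with bit mean $\omega\sigma\theta_j$. Otherwise it enters level $j$ again.
  - A decoy at level $j<L$ enters level $j-1$ with probability $\beta_j/K$, with bit mean $-\omega\sigma\theta_j$. Otherwise it enters level $j+1$.
- *Action $0$.* The bit has mean $-3/4$. From a ladder, move to the hub. From the hub, stay with probability $1-\lambda$, and otherwise *scatter* to a uniform copy of a uniform ladder cell.

The **IID version** has $J=\xi=1$ and $\lambda=\frac12$, and omits action 0. Its $\mu$ draws a cell, a copy, a bit and an action uniformly.

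The **trajectory version** has $J\ge2$. Its behavior policy plays each of $\pm1$ with probability $1/(2K)$, and plays $0$ otherwise.

Every policy reaches $s_\circ$ from every state, so these MDPs are unichain.

**Lemma 2 (realizability).** Assumption 1 holds with $g^\star=0$ and $Q^\star=Q_\omega$, where
$$Q_\omega(s,a)=b+\begin{cases}\omega\sigma h_j&\text{at level }j\text{ of ladder }\sigma,\ a=\pm1,\\ \lambda\theta(\omega a-1)&\text{at the hub},\ a=\pm1,\\ -3/4&a=0.\end{cases}$$

*Proof.* By (9), $V_{Q_\omega}$ equals $b+\omega\sigma h_j$ on the ladders and $b$ at the hub. The Bellman equation is immediate at the hub and for moves within a level. It holds for action 0 because the two ladders cancel in a scatter. For exits, it reduces to
$$\beta_j(h_{j-1}+\theta_j)+(1-\beta_j)h_j=h_j,\qquad\tfrac{\beta_j}K(h_{j-1}-\theta_j)+\big(1-\tfrac{\beta_j}K\big)h_{j+1}=h_j.$$
The first identity is clear, and the second is the definition of $\theta_{j+1}$. ∎

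We take $\mathcal F=\{Q_{+1},Q_{-1}\}$. Both functions have span at most 4, and neither depends on which copies are real.

**Lemma 3 (coverage).** Assumption 2 holds in the IID version if $C\ge12LK$. It holds in the trajectory version if $C\ge144LJK^2/\lambda$, and there $t_b\le4$.

*Proof.* Any transition gives a particular ladder state probability at most $(K+1)/N$.

In the IID version, $\mu$ gives each ladder pair mass $1/(4(2L+1)N)$ and each hub pair mass $1/(4(2L+1))$. It remains to note that $4(2L+1)(K+1)\le12LK$.

In the trajectory version, one step of $\pi_b$ leads from any state to $s_\circ$ with probability at least $\frac45\cdot\frac12\cdot\frac78>\frac13$. Also, action 0 at a ladder state gives $s_\circ$ probability $\frac78$, and every action at the hub gives it probability at least $\frac14$. Including the other hub state, one step of $\pi_b$ dominates $\frac25$ times a fixed distribution on the hub. So after the initial action and three further steps, the distance to stationarity is at most $(3/5)^3<\frac14$. Hence $t_b\le4$.

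The stationary mass of the hub is at least $\frac13$, and each hub state has mass at least $\frac1{20}$. By scattering, each ladder state has mass at least
$$\frac13\cdot\frac45\cdot\frac{\lambda}{2LJN}\cdot\frac18=\frac{\lambda}{60LJN}.$$
Finally, use $\pi_b\ge1/(2K)$ and $K+1\le1.2K$. ∎

### E.2 The sign is hard to detect

**Lemma 4.** Let $N\ge100n^2(K+1)$. Suppose that a test recovers $\omega$ from $n$ transitions with probability at least $2/3$, for both signs and every choice of the real copies. Then
$$24\,n\,\theta^2(3\beta/K)^{L-1}\ge1\quad\text{in the IID version},$$
$$24\,(n+12)\,\theta^2\big[(3\beta/K)^{L-1}+(2\xi/K)^J\big]\ge1\quad\text{in the trajectory version}.$$

*Proof.* Draw the set of real copies uniformly and independently in each cell. The two resulting laws of the data are at total variation distance at least $1/3$.

*Copy labels carry almost no information.* Call the cells, bits and actions in the dataset the *coarse data*. Condition on the coarse data and on the types of the observed states, of which there are at most $2n$. The probability that two observed states are the same copy of a ladder cell is at most $2n^2(K+1)/N\le1/50$. If this does not happen, then by symmetry the labels in each cell form a uniform tuple of distinct labels, whatever the types.

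So, up to total variation $1/50$, the data can be generated from the coarse data without knowing $\omega$. In the trajectory version, we also replace the stationary start by a start at $s_\circ$ twelve steps earlier. This costs at most $(2/3)^{12}<1/100$ by Fact 2, applied to the behavior chain on states.

The two coarse laws are thus at distance at least $\frac13-\frac2{50}-\frac2{100}>\frac14$. By Pinsker's inequality, their KL divergence is at least $1/8$.

*Cancellation.* Consider an exit at level $j<L$ from a copy that is real with probability $1/(K+1)$. It descends with next bit $b'$ with probability
$$\frac{\beta_j}{K+1}\cdot\frac{1+b'\omega\sigma\theta_j}2+\frac K{K+1}\cdot\frac{\beta_j}K\cdot\frac{1-b'\omega\sigma\theta_j}2=\frac{\beta_j}{K+1}.\tag{10}$$
This does not depend on $\omega$, and neither do the probabilities of its other outcomes.

At an exit from a real copy or from level $L$, only the bit after a descent depends on $\omega$. That bit contributes KL divergence $\theta_j\ln\frac{1+\theta_j}{1-\theta_j}\le3\theta_j^2$.

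*IID version.* By (10), only level $L$ contributes. The divergence is at most $3n\beta\theta_L^2$, and (9) gives the claim.

*Trajectory version.* We use the chain rule for KL divergence. A visit to a level begins either with a scatter or with an entry, and the coarse history shows which. After a scatter, the copy is real with probability $1/(K+1)$. Moves within a level do not depend on the type, so this is still the conditional probability at the exit. Hence (10) applies to such visits below level $L$.

Two kinds of exits remain.

- Descents from level $L$ have expected number at most $(n+12)\beta$. Each contributes at most $3\theta_L^2$.
- A visit that begins with an entry reaches its exit only if $J$ moves occur before action 0 is played. This has probability $\big(\frac{\xi/K}{1-1/K+\xi/K}\big)^J\le(2\xi/K)^J$. There are at most $n+12$ such visits, and each exit contributes at most $3\theta^2$.

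Add these contributions and use (9). ∎

**From a learner to a test.** At $s_\circ$, every action other than $\omega$ has gap at least $2\lambda\theta$. Let $d^\pi$ be the stationary distribution of $\pi$. By (1),
$$\pi(\omega\mid s_\circ)\le\tfrac12\quad\Longrightarrow\quad g^\star-g^\pi\ge\lambda\theta\,d^\pi(s_\circ).\tag{11}$$
Suppose that $\lambda\theta\,d^\pi(s_\circ)>\epsilon$ for every policy the learner may return. Then a successful learner gives a test as in Lemma 4: guess $+1$ exactly when $\pi(+1\mid s_\circ)>\frac12$. In the proofs below, given the learner's sample size $n$, we choose $N$ as in Lemma 4.

### E.3 Proof of Theorem 4

Use the IID version with $\beta=1/B$ for an integer $B\ge1$, and $\theta=40\epsilon$.

A decoy becomes real or reaches the hub in one step, and real copies never ascend. So from any pair, the expected time to reach the hub is at most $2+(L-1)B\le2LB$. By time $4LB$, the hub has been reached with probability at least $\frac12$.

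From then on, the chain stays in the hub and the real copies of level 1. From this set, it moves to the hub with probability at least $\frac12$. From the hub, it moves to $s_\circ$ with probability at least $\frac14$.

Fact 2 therefore applies to every policy, with $t_0=4LB+2\le5LB$ and $p=1/16$. Since $(15/16)^{22}<1/4$, Assumption 3 holds when $\tau\ge110LB$. Moreover $\lambda\theta\,d^\pi(s_\circ)\ge\theta/32>\epsilon$.

By (11) and Lemmas 3 and 4, whenever $C\ge12LK$ and $\tau\ge110LB$,
$$n\ge\frac{(KB/3)^{L-1}}{38400\,\epsilon^2}.\tag{12}$$

For (b), take $L=2$ and $K=5$, and let $B\to\infty$.

For (a), let $M=\min\{C,\tau\}\ge1800$ and $M'=\max\{C,\tau\}$. Take
$$L=\lfloor M/600\rfloor,\qquad K=\Big\lfloor\frac C{12L}\Big\rfloor\ge\frac{49C}M,\qquad B=\Big\lfloor\frac\tau{110L}\Big\rfloor\ge\frac{4\tau}M.$$
Then $KB/3\ge6M'/M$ and $L-1\ge M/1800$. On the other hand,
$$\Lambda(C,\tau)\le(2M'/M)^Me^M\le(6M'/M)^M.$$
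So the numerator of (12) is at least $\Lambda(C,\tau)^{1/1800}$. ∎

### E.4 Proof of Theorem 5

**Part (a).** Use the trajectory version with
$$L=\lfloor\sqrt{\tau/22}\rfloor,\quad J=L-1,\quad\beta=\xi=1,\quad\lambda=\frac1{2L^2},\quad K=\lfloor\sqrt C/\tau\rfloor,\quad\theta=2\tau\epsilon.$$
Lemma 3 applies because $288L^4K^2\le\tau^2K^2\le C$.

Under any actions, the hub is reached within $(L+1)J=L^2-1$ steps. The chain then stays there until time $L^2$ with probability at least $1-\lambda L^2=\frac12$. Given this, its last bit is $-1$ with probability at least $\frac12$.

Fact 2 with $t_0=L^2$ and $p=\frac14$ gives Assumption 3. It also gives $\lambda\theta\,d^\pi(s_\circ)\ge\theta/(8L^2)>\epsilon$. By (11) and Lemma 4,
$$n+12\ge\frac{(K/3)^{L-1}}{192\,\tau^2\epsilon^2}.$$
Since $C\ge\tau^3$, we have $K\ge\lfloor C^{1/6}\rfloor$. For $\tau\ge c_0$, this gives $n\ge C^{c\sqrt\tau}/\epsilon^2$.

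**Part (b).** Take $K=5$, $\lambda=\frac12$, $\theta=\frac14$ and $\xi=\epsilon^{1/3}\le1/C$. Lemma 3 requires $C\ge7200LJ$.

Suppose that under $\pi$, the expected return time to the hub is at most $T$ from each hub state. By Kac's formula, the hub has stationary mass at least $1/T$. Thus $d^\pi(s_\circ)\ge1/(4T)$, and
$$\lambda\theta\,d^\pi(s_\circ)\ge\frac1{32T}.\tag{13}$$

*Unrestricted learners.* Take $L=\lfloor\sqrt{C/7200}\rfloor$, $J=L-1$ and $\beta=\xi$. Crossing a level takes at most $J/\xi$ steps in expectation. At most $(L+1)/\beta$ crossings are needed in expectation to reach the hub, and action 0 only shortens the return. So $T=L^2/\xi^2$ is valid for every policy.

Since $32L^2<C\le1/\xi$, the bound (13) exceeds $\xi^3=\epsilon$. Lemma 4 now gives $n+12\ge\frac13\epsilon^{-(L-1)/3}$, and hence $n\ge\epsilon^{-c\sqrt C}$ for $C\ge c_0$.

*Learners that return a greedy policy.* Take $L=2$, $J=\lfloor C/14400\rfloor$ and $\beta=\xi^J$. Neither greedy policy of $\mathcal F$ uses action 0, so from the hub they visit only real copies of level 1. Hence $T=2J/\xi$ is valid for both, and (13) again exceeds $\epsilon$.

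Lemma 4 gives $n+12\ge\frac13\epsilon^{-J/3}$, and hence $n\ge\epsilon^{-cC}$ for $C\ge c_0$. ∎
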